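# A Short Proof of the Separation Theorem for 3-Client Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *3-client* inequalities are an exponentially large family of cutting planes for the *Simple Plant Location Problem*. Galli and Letchford proved that, for a point of the standard linear relaxation given in sparse form, they can be separated exactly in $O(|J^*|^2|E|)$ time. Here $E$ indexes the positive assignment variables at fractionally open facilities, and $J^*$ is the set of clients involved. We give a shorter proof, in which a single averaging inequality does the work of four lemmas and their case distinctions. Under the same assumptions, the proof also allows $|J^*|$ to be replaced by the largest number of clients that share a fractionally open facility with any one client.

**Keywords:** facility location; polyhedral combinatorics; separation

## 1 Introduction

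An instance of the *Simple Plant Location Problem* (SPLP) consists of a set $I$ of $m$ facilities, a set $J$ of $n$ clients, opening costs $f_i$ and assignment costs $c_{ij}$. One seeks the cheapest way of opening facilities and serving every client from an open one. In Balinski's model [1], $y_i$ records whether facility $i$ is open and $x_{ij}$ records whether it serves client $j$:

$$
\begin{aligned}
\min\quad & \textstyle\sum_{i\in I} f_i y_i+\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij} && && (1)\\
\text{s.t.}\quad & \textstyle\sum_{i\in I}x_{ij}=1 && (j\in J) && (2)\\
& x_{ij}\le y_i && (i\in I,\ j\in J) && (3)\\
& x_{ij},\,y_i\in\{0,1\} && (i\in I,\ j\in J). && (4)
\end{aligned}
$$

The equations (2) are the *assignment constraints*, and the inequalities (3) are the *variable upper bounds* (VUBs).

The linear relaxation of this model can be strengthened by the *3-client* inequalities of Cho, Padberg and Rao [5]. Galli and Letchford [8] found an exact separation algorithm for them. Their main theorem bounds its running time in terms of the fractional part of the point to be separated. The algorithm is a greedy rule, and most of the effort goes into showing that the rest of the point can be ignored and that the output always belongs to the family.

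This note proves that theorem more simply. Once the inequalities are suitably scaled, both facts follow from the observation that discarding the largest of several numbers cannot raise their average. The proof is self-contained.

Section 2 recalls the inequalities and the existing proof. Section 3 contains the new proof, followed by a refinement of the time bound. Section 4 compares the two arguments.

For $S\subseteq I$ and $A\subseteq J$, we use the abbreviations $x(S:A)=\sum_{i\in S}\sum_{j\in A}x_{ij}$ and $y(S)=\sum_{i\in S}y_i$, and we omit braces around singletons. A *triple* is a set of three distinct clients. Arithmetic operations and comparisons are counted at unit cost.

## 2 Literature Review

We mention only work that is close to our subject, starting with the inequalities and moving on to their separation.

### 2.1 Valid inequalities

The early polyhedral studies of the SPLP include those of Cornuéjols and Thizy [6] and Cho *et al.* [4], which treat the *odd cycle* inequalities among others. The paper [4] also describes the integer hull completely when $m=3$. Lee [9] has recently given a short proof of that description.

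The case $n=3$ was settled in [5], and leads to the following family, which we state in the form used in [8]. Take a triple $\{j_1,j_2,j_3\}$ and pairwise disjoint sets $S_{12},S_{13},S_{23},S_{123}\subseteq I$, *at most one of which is empty*. The associated *3-client inequality* is

$$
2\sum_{1\le p<q\le 3}\Big(x\big(S_{pq}:\{j_p,j_q\}\big)-y(S_{pq})\Big)
+x\big(S_{123}:\{j_1,j_2,j_3\}\big)-y(S_{123})\;\le\;2. \tag{5}
$$

### 2.2 Separation algorithms

From now on, $(x^*,y^*)$ is a point of the linear relaxation. That is, it satisfies (2) and $0\le x^*_{ij}\le y^*_i\le 1$ for all $i$ and $j$. To *separate* a family exactly is to find a member violated by this point, or to report correctly that there is none.

Caprara and Fischetti [2, 3] separated the odd cycle inequalities in polynomial time. Galli and Letchford [8] did so for the 3-client inequalities, first in $O(mn^3)$ time and then, in their Theorem 1, in $O(|J^*|^2|E|)$ time. Here

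$$
E=\{(i,j)\in I\times J:\ x^*_{ij}>0,\ y^*_i<1\}
$$

is viewed as the edge set of a bipartite graph, and $I^*$ and $J^*$ are the sets of facilities and clients incident to an edge. (These agree with the sets defined in [8], because $x^*_{ij}>0$ forces $y^*_i>0$.) Running times that depend on the support of the point were studied earlier, for the three-index assignment problem, by Dokka *et al.* [7].

The proof in [8] rests on four lemmas. The first shows that (5) is redundant when two of the sets are empty, and the second that a violated inequality contains no facility with $y_i^*=1$. Each is proved by listing a suitable combination of constraints for each type of case. The third and fourth delete facilities, or move them between sets, to obtain a most-violated inequality in which no variable has value zero.

## 3 Separating the 3-Client Inequalities

Subsection 3.1 proves the one lemma that we need, and Subsection 3.2 deduces the theorem. Subsection 3.3 gives the refinement, which is not needed for the theorem.

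The sparse time bounds presuppose sparse input: a list of the edges $(i,j)\in E$, with the values $x^*_{ij}$ and $y^*_i$. The same convention is implicit in [8]. Such a list can be extracted from a dense vector in $O(mn)$ time.

### 3.1 An averaging argument

Fix a triple $T$, and let $A$ and $B$ range over its four subsets of size at least two, namely the three pairs and $T$ itself. We index the four facility sets in (5) by these subsets. For $S\subseteq I$, define the *gain*

$$
g_A(S)=\frac{x^*(S:A)-y^*(S)}{|A|-1},
$$

so that $g_A(S)=\sum_{i\in S}g_A(i)$. Dividing (5) by two, we see that it is violated precisely when

$$
\sum_A g_A(S_A)>1. \tag{6}
$$

We call the left-hand side of (6) the *total gain*.

**Lemma 1** *Let the four sets $S_A\subseteq I$ be pairwise disjoint, with any number of them allowed to be empty. If (6) holds, then*

*(a) $y^*(S_A)<1$ for every $A$;*

*(b) at least three of the four gains $g_A(S_A)$ are positive.*

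**Proof.** Take $A\ne B$ and put $C=A\cap B$. Then $C$ omits at most one element of $A$ and at most one element of $B$. By the VUBs, $y^*(S_B)$ is at least the largest of the numbers $x^*(S_B:j)$, $j\in B$. So $g_B(S_B)$ is at most the average of the $|B|-1$ smallest of these numbers, and hence at most the average of any $|B|-1$ or more of them. Therefore

$$
g_B(S_B)\;\le\;\frac{x^*(S_B:C)}{|C|}\;\le\;\frac{x^*(S_B:A)}{|A|-1}, \tag{7}
$$

where the second step uses $C\subseteq A$, $|C|\ge|A|-1$ and $x^*\ge 0$.

For (a), sum (7) over the three sets $B\ne A$ and add $g_A(S_A)$. Disjointness and the assignment constraints give

$$
1\;<\;\sum_B g_B(S_B)\;\le\;\frac{x^*(I:A)-y^*(S_A)}{|A|-1}\;=\;\frac{|A|-y^*(S_A)}{|A|-1},
$$

and so $y^*(S_A)<1$.

For (b), apply the first inequality in (7) to both $A$ and $B$:

$$
g_A(S_A)+g_B(S_B)\;\le\;\frac{x^*(I:C)}{|C|}\;=\;1 .
$$

As no two gains sum to more than 1, (6) requires at least three positive gains. □

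### 3.2 The separation theorem

The algorithm below, and the degree count that bounds its running time, are those of [8]. Lemma 1 supplies the proof of correctness.

**Theorem 1 (Galli and Letchford [8])** *Given a point of the linear relaxation in sparse form, one can find a most-violated 3-client inequality, or establish that none is violated, in $O(|J^*|^2|E|)$ time.*

**Proof.** For a triple $T$, let $N(T)$ be the set of facilities joined to a client of $T$ by an edge of $E$. Put each $i\in N(T)$ into a set $S_A$ for which $g_A(i)$ is largest, leaving $i$ out if none of its gains is positive. The resulting total gain is

$$
v(T)=\sum_{i\in N(T)}\max\Big\{0,\ \max_A g_A(i)\Big\}.
$$

The algorithm does this for every triple $T\subseteq J^*$. If some $v(T)$ exceeds 1, it returns the inequality for which $v(T)$ is largest. Otherwise it reports that none is violated.

Any inequality returned is violated, and by Lemma 1(b) at most one of its sets is empty. It is therefore a 3-client inequality.

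Conversely, take any violated 3-client inequality, with triple $T$ and sets $S_A$. Suppose that $i\in S_A$ has $g_A(i)>0$, that is, $x^*(i:A)>y^*_i$. By the VUBs, at least two clients $j\in A$ have $x^*_{ij}>0$, and by Lemma 1(a) we have $y^*_i<1$. So $i$ is joined in $E$ to at least two clients of $A$. In particular, every facility that contributes positively lies in $N(T)$, and the total gain is at most $v(T)$. Moreover, by Lemma 1(b), such a facility exists for at least two of the three pairs $A$. Thus

$$
\text{at least two of the three pairs in } T \text{ have a common neighbour in } I^*. \tag{8}
$$

Two distinct pairs cover $T$, so $T\subseteq J^*$. The algorithm therefore examines $T$, and returns an inequality that is at least as violated.

It remains to bound the time. The adjacency lists take $O(|E|)$ time to build; let $d(j)$ be the length of the list of client $j$. A triple $T$ takes $O\big(\sum_{j\in T}d(j)\big)$ time. Indeed, with a work array indexed by facilities, we pass through its three lists once to clear the entries, once to record the values, and once to place each facility. Every client lies in at most $|J^*|^2$ of the triples, and $\sum_j d(j)=|E|$. The total is $O(|J^*|^2|E|)$. □

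Since $|J^*|\le n$ and $|E|\le mn$, the $O(mn^3)$ bound of [8, Proposition 1] for dense input follows as well.

### 3.3 Examining fewer triples

Property (8) says more than $T\subseteq J^*$. For $j\in J^*$, let $\Gamma(j)$ be the set of clients, including $j$, that have a common neighbour with $j$ in $I^*$. Put $\Delta=\max_{j\in J^*}|\Gamma(j)|$, so that $\Delta\le|J^*|$. (If $E$ is empty, nothing is violated and there is nothing to do.)

**Corollary 1** *Under the assumptions of Theorem 1, the same task can be carried out in $O(\Delta^2|E|)$ time.*

**Proof.** Each facility has at most $\Delta$ neighbours. Hence all the sets $\Gamma(j)$ can be built in $O(\Delta|E|)$ time, by scanning the neighbours of the neighbours of each client. By (8), it suffices to examine the triples $\{j,k,l\}$ with $j\in J^*$ and $k,l\in\Gamma(j)$. In this enumeration, a given client occurs at most $\Delta^2$ times in each of the three roles, because $k\in\Gamma(j)$ if and only if $j\in\Gamma(k)$. The total time is therefore $O\big(\Delta^2\sum_j d(j)\big)=O(\Delta^2|E|)$. □

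In particular, separation takes $O(|E|)$ time when all degrees in the bipartite graph are bounded by a constant.

## 4 Concluding Remarks

If (7) is expanded for each choice of $A$ and $B$, the two summations in Lemma 1 yield the combinations of constraints listed in Lemmas 1 and 2 of [8]. Those combinations are due to Galli and Letchford. The simplification offered here has two parts.

First, scaling by $|A|-1$ shows that all of the combinations are instances of one averaging inequality. In the proof of the lemma, the pairs and the triple need no separate treatment.

Second, Lemma 1(b) concerns positive gains rather than non-empty sets. In this form it both certifies the output of the algorithm and locates the triple of *every* violated inequality. No inequality has to be modified, so the deletion and exchange arguments of Lemmas 3 and 4 in [8] are not needed. The same statement gives Corollary 1.

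We have not revisited the separate algorithm of [8] for the 3-cycle inequalities, and we have not tested Corollary 1 computationally.

## References

[1] M. Balinski (1965) Integer programming: methods, uses, computation. *Mgmt. Sci.*, 12, 253–313.

[2] A. Caprara & M. Fischetti (1996) $\{0,\frac12\}$-Chvátal-Gomory cuts. *Math. Program.*, 74, 221–235.

[3] A. Caprara & M. Fischetti (1996) Odd cut-sets, odd cycles, and 0-1/2 Chvátal-Gomory cuts. *Ricerca Operativa*, 26, 51–80.

[4] D.C. Cho, E.L. Johnson, M.W. Padberg & M.R. Rao (1983) On the uncapacitated plant location problem. I: Valid inequalities and facets. *Math. Oper. Res.*, 8, 579–589.

[5] D.C. Cho, M.W. Padberg & M.R. Rao (1983) On the uncapacitated plant location problem. II: Facets and lifting theorems. *Math. Oper. Res.*, 8, 590–612.

[6] G. Cornuéjols & J.-M. Thizy (1982) Some facets of the simple plant location polytope. *Math. Program.*, 23, 50–74.

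[7] T. Dokka, I. Mourtos & F.C.R. Spieksma (2017) Fast separation for the three-index assignment problem. *Math. Program. Comput.*, 9, 39–59.

[8] L. Galli & A.N. Letchford (2021) A separation algorithm for the simple plant location problem. *Oper. Res. Lett.*, 49, 610–615.

[9] J. Lee (2026) Volumes of the strong and weak relaxations of the uncapacitated facility-location polytope. Preprint, arXiv:2609.25981.
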